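# When SVRG Converges: A Linear Stability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic variance-reduced gradient (SVRG) is a standard method for minimizing an average of $n$ convex $L$-smooth losses, but its theory does not cover the way it is run. The classical guarantee needs a step size below $1/(4L)$, epochs longer than the condition number $\kappa$, and a randomly chosen snapshot. We read the SVRG step as a descent–ascent update and analyze its second moments through Hessian coherence. With uniform or geometric snapshot times, the exact step-size threshold is $1/L$. Up to that value, SVRG converges linearly on every strongly convex composite problem, for every epoch length. Above it, there are least-squares problems on which it diverges almost surely. For minibatches we find the exact long-epoch threshold as a function of coherence. For the version used in practice, with the last iterate as snapshot and epochs of length $n$, we prove a complexity of $O((n+\kappa\log n)\log(1/\varepsilon))$, where earlier bounds lost polynomial factors. Whether the factor $\log n$ is necessary remains open.

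## 1 Introduction

SVRG (Johnson and Zhang, 2013) corrects each stochastic gradient using a full gradient computed at an earlier *snapshot*. Its analysis assumes a small step size $\eta$, an epoch length $m$ of order at least $\kappa$, and a snapshot drawn at random from the epoch. Implementations take $m$ of order $n$, keep the last iterate, and use steps as large as $1/L$ (Babanezhad et al., 2015). Johnson and Zhang already noted that their proof does not apply to the last iterate. Sebbouh et al. (2019) narrowed the gap between theory and practice by changing the algorithm. We address it for the algorithm as it stands.

**Our approach.** Chang and Khanna (2026) study machine unlearning through an update that descends on some losses and ascends on others. They split its second moment into a mean part and a noise part, and express the balance between them through the coherence of the per-sample Hessians. SVRG has the same shape: it descends on a sample at the current point and ascends on that sample at the snapshot.

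On incoherent quadratics, their method gives a scalar recurrence for SVRG, from which a candidate threshold can be read off. The recurrence also shows that the noise is driven by the distance to the snapshot. We therefore center our potential at the snapshot as well as at a minimizer. The resulting inequality holds for all smooth convex losses and meets the quadratic threshold exactly.

**Contributions.** (1) To answer *how large can the step size be?*, we prove convergence for $\eta\le1/L$ and almost sure divergence for every larger $\eta$. (2) To answer *how long must an epoch be?*, we show that every length works, and that $m=n$ gives complexity $O((n+\kappa)\log(1/\varepsilon))$ without knowledge of $\kappa$. (3) To answer *how does data geometry enter?*, we determine the long-epoch threshold for every coherence and batch size. (4) To answer *may the snapshot be the last iterate?*, we prove that it may, at the cost of a factor $O(\log m)$ in the step size. This last answer is tight only up to that factor.

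## 2 Related Work

**Linear stability.** Second-moment analyses of SGD near a minimum include Wu et al. (2018) and Mulayoff and Michaeli (2024). Dexter et al. (2024) introduced the coherence measure and the block construction that we use. Chang and Khanna (2026) extended both to descent–ascent updates. Their thresholds concern linearized dynamics. Our convergence results are global.

**Theoretical work on SVRG.** The contraction factor of Johnson and Zhang (2013) is below one only if $\eta<1/(4L)$ and $m>1/(\eta\mu)$, where $\mu$ is the strong convexity constant. Xiao and Zhang (2014) treat composite problems under similar conditions. Loopless SVRG (Kovalev et al., 2020) was analyzed at $\eta=1/(6L)$. The widest range we know of for general convex losses ends at about $1/(2L)$ (Morin and Giselsson, 2020). For last-iterate snapshots, Tan et al. (2016) need $\eta=O(\mu/L^2)$, which gives complexity $O((n+\kappa^2)\log(1/\varepsilon))$. The restarted scheme of Reddi et al. (2016) gives $O((n+n^{2/3}\kappa)\log(1/\varepsilon))$.

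**Techniques we borrow.** Lei et al. (2017) track the distance to the snapshot in a nonconvex analysis with geometric epochs. Allen-Zhu (2018) views an epoch as an approximate proximal step. We also use expected smoothness (Gower et al., 2019), the forward–backward envelope (Patrinos and Bemporad, 2013), and the suffix-average argument of Shamir and Zhang (2013). Attia et al. (2025) and Schliserman and Koren (2026) bound the last iterate of smooth SGD. Applied directly to one epoch, such bounds help only when $m$ exceeds $\kappa$.

## 3 Theory

### 3.1 Background

**Problem.** We minimize $F=f+h$ on $\mathbb R^d$, where $f=\frac1n\sum_i f_i$. Each $f_i$ is convex with $L$-Lipschitz gradient, and $h$ is proper, closed and convex. We assume that $F$ is $\mu$-strongly convex, put $\kappa=L/\mu$, and normalize $F(x^*)=0$ at the minimizer. Write
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad M_\tau(w)=\min_y\Big\{F(y)+\frac{\|y-w\|^2}{2\tau}\Big\}.$$
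The Moreau envelope $M_\tau(w)$ is the value of an exact proximal step of length $\tau$.

**Sampling.** Under *single sampling*, $\hat f=f_i$ for a uniform index $i$. Under *Bernoulli sampling*, $\hat f=\frac1B\sum_{i\in\mathcal I}f_i$, where $\mathcal I$ contains each index independently with probability $B/n$.

**SVRG update rule.** An epoch with snapshot $w\in\operatorname{dom}h$ starts at $x_0=w$ and runs
$$x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t),\qquad v_t=\nabla\hat f_t(x_t)-\nabla\hat f_t(w)+\nabla f(w),\tag{1}$$
with independent samples $\hat f_t$. The next snapshot is $w^+=x_T$, where $T$ is independent of the samples and has law $\pi$. Successive snapshots are denoted $w_0,w_1,\dots$. We consider three rules:

- **Last iterate:** $T=m$. This is Option I of Johnson and Zhang.
- **Uniform:** $T$ is uniform on $\{1,\dots,m\}$. This is their Option II with the idle outcome $T=0$ removed.
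- **Geometric:** $T\ge1$ is geometric with mean $m$.

A rule is *monotone* if $\pi_1\ge\pi_2\ge\cdots$, and we then set $m=1/\pi_1$. The uniform and geometric rules are monotone.

### 3.2 Coherence Measures for SVRG

Let $H_i\succeq0$ bound the curvature of $f_i$, in the sense that $f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\frac12(x-y)^\top H_i(x-y)$ for all $x,y$. Take $L=\max_i\lambda_{\max}(H_i)$. For quadratics, $H_i$ is the Hessian.

**Definition 3.1 (Coherence; Dexter et al., 2024).** The coherence matrix has entries $S_{ij}=\|H_i^{1/2}H_j^{1/2}\|_F$, and the coherence is $\sigma=\lambda_{\max}(S)/L$.

We define a mean curvature and a noise level by
$$\lambda=\frac{L\sigma}{n},\qquad \mathcal N=\frac Ln\Big(\frac nB-1\Big).$$

**Lemma 3.2 (Coherence bounds the correction).** Let $\mathcal L=L$ under single sampling and $\mathcal L=\lambda+\mathcal N$ under Bernoulli sampling. For all $x,y$,
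$$\mathbb E\|\nabla\hat f(x)-\nabla\hat f(y)\|^2\le2\mathcal L\,D(x,y).\tag{2}$$
Under Bernoulli sampling, the squared mean of this difference is at most $2\lambda D(x,y)$, and its variance is at most $2\mathcal ND(x,y)$.

### 3.3 Linear Stability Analysis of SVRG

We start with quadratics on which the second moment can be computed exactly.

**Lemma 3.3 (Stability recurrence for quadratics).** Let $h=0$ and $f_i(x)=\frac12x^\top H_ix$. Suppose each $H_i$ is $L$ times an orthogonal projection and $\frac1n\sum_iH_i=\lambda_0I$ with $\lambda_0>0$. Let $\mathcal N_0=L-\lambda_0$ under single sampling and $\mathcal N_0=\mathcal N$ under Bernoulli sampling. Put $\rho=1-\eta\lambda_0$ and $\chi=\eta^2\lambda_0\mathcal N_0$. Then $\mathbb E\|x_t\|^2=\varphi_t\|w\|^2$, where $\varphi_0=1$ and
$$\varphi_{t+1}=\rho^2\varphi_t+\chi(\varphi_t-2\rho^t+1).\tag{3}$$
If $\eta(\lambda_0+2\mathcal N_0)>2$, then $\liminf_t\varphi_t>1$.

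*Discussion.* Plain SGD on the same problem satisfies $\varphi_{t+1}=(\rho^2+\chi)\varphi_t$ and is stable when $\eta(\lambda_0+\mathcal N_0)<2$. SVRG pays for the noise twice, once for the descent at $x_t$ and once for the ascent at $w$.

**Theorem 3.4 (Divergence criterion for SVRG).**

1. Use Bernoulli sampling, let $\sigma$ be an integer dividing $n$, and suppose
$$\eta>\frac{2n}{L\big(\sigma+2(n/B-1)\big)}.\tag{4}$$
There is a strongly convex least-squares problem with coherence $\sigma$ on which $\mathbb E\|w_s\|^2\to\infty$ from every $w_0\ne0$. This holds for all large $m$, under the last-iterate rule and every monotone rule.
2. Use single sampling, any of the three rules, and $\eta>1/L$. For every $m\ge m_0(\eta L)$ there is a strongly convex least-squares problem with $L$-smooth components on which $\|w_s\|\to\infty$ exponentially fast, almost surely, from every $w_0\neq0$.

Part 2 shows that the instability is not an effect of rare trajectories. To prove that nothing worse happens for general losses, we need a nonlinear counterpart of (3). Define
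$$R_y(x)=\frac{\|x-y\|^2}{2\eta}-D(x,y),\qquad G(y)=\min_x\{F(x)+R_y(x)\}.$$
The function $G$ is the forward–backward envelope, and the minimum is attained by one proximal gradient step from $y$.

**Lemma 3.5 (Stability recurrence for convex losses).** Suppose $\delta:=1-\eta\mathcal L\ge0$. Let $x'$ be the result of one step (1) from $x$ with snapshot $w$, and let $V(x)=\mathbb E\|v-\nabla f(x)\|^2$. Then $R_y\ge0$ and $\frac\eta2V(x)\le(1-\delta)D(w,x)$. Moreover, for every $y\in\operatorname{dom}h$,
$$\mathbb E[F(x')+R_w(x')]\le G(w)+R_w(x)-\delta D(w,x),\tag{5}$$
$$\mathbb E[F(x')+R_y(x')]\le F(y)+R_y(x)+\tfrac\eta2V(x).\tag{6}$$

*Discussion.* Inequality (6) has the familiar form, with a noise term. Inequality (5) is centered at the snapshot and has none: convexity absorbs the noise as long as $\eta\le1/\mathcal L$. Any slack left in (5) can pay for the noise in (6).

**Theorem 3.6 (Convergence condition, matching bound).** Use any monotone rule.

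1. If $\delta=1-\eta\mathcal L\ge0$, then
$$\mathbb EF(w^+)\le(1-\delta)G(w)+\delta M_{\eta m}(w)\le\Big[\frac{1-\delta}{1+\eta\mu}+\frac{\delta}{1+\eta\mu m}\Big]F(w).\tag{7}$$
2. If $h=0$, sampling is Bernoulli, and
$$\eta\le\frac{2n}{L\big((1+\frac1{2m})\sigma+2(n/B-1)\big)},\tag{8}$$
then $\mathbb EF(w_s)\to0$ at a linear rate.

Conditions (4) and (8) coincide as $m\to\infty$, so the long-epoch threshold is exact for every coherence and batch size. The linear rate in (7) also implies almost sure convergence. Together with Theorem 3.4, this settles the single-sample case.

**Corollary 3.7 (Exact threshold).** With single sampling and the uniform or geometric rule, SVRG converges almost surely for every problem of Section 3.1 and every $m$ if and only if $\eta\le1/L$.

These results bear on three common choices.

**Epochs of length $n$.** With $\eta=1/(2L)$ and $m=n$, the factor in (7) is at most $1-n/(2n+4\kappa)$. An epoch costs at most $3n$ gradients in expectation. Reducing $F$ by a factor $\varepsilon$ therefore costs $O((n+\kappa)\log(1/\varepsilon))$, and no parameter depends on $\mu$.

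**Averaged snapshots.** By Jensen's inequality, (7) also holds for $w^+=\frac1m\sum_{t=1}^mx_t$, the rule of Xiao and Zhang. We do not claim that $1/L$ is sharp for this rule.

**Minibatches.** While $\sigma\ll n/B$, the threshold (4) is about $B/L$. Once $\sigma\gg n/B$, it saturates at the gradient descent value $2/\lambda$.

### 3.4 Last-Iterate and Loopless SVRG

A point mass at $m$ is not a monotone rule, so the last iterate needs a further argument. When $m\ll\kappa$, an epoch removes only a small part of $F(w)$, and a noise bound in terms of $F(w)$ would swamp that progress. We bound the noise by the gap $F(w)-M_{\eta m}(w)$ instead.

**Theorem 3.8 (Last-iterate snapshots).** For every $m\ge1$ and $\eta\le1/\big(10\mathcal L(1+\ln m)\big)$,
$$\mathbb EF(x_m)\le\tfrac12F(w)+\tfrac12M_{\eta m}(w)\le\Big[1-\frac{\eta\mu m}{2(1+\eta\mu m)}\Big]F(w).$$
With single sampling, $m=n$ and the largest allowed step, the complexity is $O((n+\kappa\log n)\log(1/\varepsilon))$.

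*Discussion.* Each epoch makes at least half the progress of an exact proximal step of length $\eta m$. By Theorem 3.4, no step above $1/L$ is safe for long epochs. We have not closed the logarithmic gap between these two bounds.

Loopless SVRG (Kovalev et al., 2020) has no epochs. It starts from $x_0=w_0$ and applies (1) with snapshot $w_k$. It then sets $w_{k+1}=x_k$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

**Theorem 3.9 (Loopless SVRG).** If $\delta=1-\eta\mathcal L\ge0$, then $\sum_k\mathbb EF(x_k)<\infty$ for every $p\in(0,1]$. If $\delta>0$, then $\mathbb EF(x_k)=O((1-1/K)^k)$ with $K=\frac4{\delta p}+\frac2{\eta\mu}$. Under single sampling with $\eta>1/L$, there is a least-squares problem on which $\sum_k\mathbb EF(x_k)=\infty$ for all small $p$.

## 4 Worked Example

We report no simulations, since Lemma 3.3 allows an exact comparison. Take $H_i=Le_ie_i^\top$ with $d=n$, so that $\sigma=1$ and $\kappa=n$. For $\eta L<2$, a long epoch multiplies $\mathbb EF$ by $\eta L(1-1/n)/(2-\eta L)$. The table lists the factor per epoch as $m\to\infty$ and then $n\to\infty$.

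| $\eta L$ | Exact | Theorem 3.6 | Johnson and Zhang |
|---|---|---|---|
| 1/8 | 1/15 | 1/8 | 1/3 |
| 1/2 | 1/3 | 1/2 | no guarantee |
| 3/4 | 3/5 | 3/4 | no guarantee |
| 5/4 | 5/3 | no guarantee | no guarantee |

At $\eta=1/L$ the exact factor is $1-1/\kappa$, and (7) gives $1/(1+1/\kappa)$. At the threshold, then, a long epoch can be worth no more than one gradient step.

## 5 Impact Statement

This work is theoretical. It identifies the step sizes at which a widely used optimizer is safe, and gives guarantees for the epoch length and snapshot rule found in implementations.

## A Appendix

### A.1 Standard tools

**Smoothness** (Nesterov, 2004, Theorem 2.1.5). For a differentiable convex function with Bregman divergence $D$, the following are equivalent: the gradient is $c$-Lipschitz; $D(x,y)\le\frac c2\|x-y\|^2$ for all $x,y$; and $\|\nabla f(x)-\nabla f(y)\|^2\le2cD(x,y)$ for all $x,y$.

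**Moreau envelope.** Test $y=(1-\theta)w+\theta x^*$ with $\theta=\tau\mu/(1+\tau\mu)$. Strong convexity gives
$$M_\tau(w)\le\frac{F(w)}{1+\tau\mu}.\tag{9}$$

**Moments.** Write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. For $\xi$ uniform on $\{\pm d^{-1/2}\}^d$, Khintchine's inequality gives $\|\langle\xi,y\rangle\|_{16}\le C\|y\|/\sqrt d$. For martingale differences $Z_s$, Burkholder's inequality gives $\|\sum_sZ_s\|_8\le C(\sum_s\|Z_s\|_8^2)^{1/2}$. If their second moments are uniformly bounded, then $\frac1k\sum_{s\le k}Z_s\to0$ almost surely.

### A.2 Proof of Lemma 3.2

Let $\Delta_i=\nabla f_i(x)-\nabla f_i(y)$. Smoothness of each $f_i$ gives $\frac1n\sum_i\|\Delta_i\|^2\le2LD(x,y)$, which is the claim for single sampling. Under Bernoulli sampling the variance equals $(\frac1B-\frac1n)\frac1n\sum_i\|\Delta_i\|^2\le2\mathcal ND(x,y)$. For the mean, take maxima over $\sum_i\|u_i\|^2=1$:
$$\lambda_{\max}\Big(\sum_iH_i\Big)=\max\Big\|\sum_iH_i^{1/2}u_i\Big\|^2\le\max\sum_{i,j}S_{ij}\|u_i\|\|u_j\|\le\lambda_{\max}(S).$$
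Hence $f$ is $\lambda$-smooth, and the squared mean is at most $2\lambda D(x,y)$. ∎

### A.3 Proof of Lemma 3.3

Let $\hat H_t$ be the Hessian of $\hat f_t$. The update reads
$$x_{t+1}=\rho x_t-\eta(\hat H_t-\lambda_0I)(x_t-w).$$
Since $H_i^2=LH_i$, both samplings give $\mathbb E(\hat H_t-\lambda_0I)^2=\lambda_0\mathcal N_0I$. Therefore $\mathbb Ex_t=\rho^tw$ and
$$\mathbb E\|x_{t+1}\|^2=\rho^2\,\mathbb E\|x_t\|^2+\chi\,\mathbb E\|x_t-w\|^2,$$
which is (3). By Jensen's inequality, $\varphi_t\ge\rho^{2t}$.

The hypothesis $\eta(\lambda_0+2\mathcal N_0)>2$ is equivalent to $\rho^2+2\chi>1$. If $|\rho|>1$, then $\varphi_t\to\infty$. Otherwise $\chi>0$. If $\rho=-1$, then $\varphi_{t+1}\ge\varphi_t+\chi(1-\rho^t)^2$, so again $\varphi_t\to\infty$.

If $|\rho|<1$, write $\varphi_{t+1}=r\varphi_t+\chi(1-2\rho^t)$ with $r=\rho^2+\chi$. For $r\ge1$ the sequence tends to infinity. For $r<1$ it tends to $\chi/(1-r)>1$. ∎

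### A.4 Proof of Theorem 3.4

**Part 1.** Let $d=n/\sigma$, and let each matrix $Le_je_j^\top$ occur $\sigma$ times among the $H_i$. Then $S$ is block diagonal with constant blocks of size $\sigma$, so the coherence is $\sigma$ and $\lambda_0=\lambda$. Condition (4) says that $\eta(\lambda+2\mathcal N)>2$. By Lemma 3.3 there are $t_0$ and $\gamma>0$ with $\varphi_t\ge1+\gamma$ for $t\ge t_0$. Since $\Pr(T<t_0)\le t_0/m$, we have $\mathbb E\varphi_T>1$ for large $m$. Finally, $\mathbb E\|w_s\|^2=(\mathbb E\varphi_T)^s\|w_0\|^2$.

**Part 2.** Fix a rational $a=a_1/a_2$ in lowest terms with $1<a<\min\{2,\eta L\}$, and a prime $\ell$ dividing $a_1$. Choose $d\in\{\lceil\sqrt m\rceil,\lceil\sqrt m\rceil+1\}$ not divisible by $\ell$, and put $q=a/d$. Let $\xi_i$ range over the $n=2^d$ points of $\{\pm d^{-1/2}\}^d$, and set
$$f_i(x)=\frac{a}{2\eta}\langle\xi_i,x\rangle^2.$$
These losses are $L$-smooth, and their average Hessian is $(q/\eta)I$. Constants below depend only on $a$, and $m$ is large.

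By homogeneity, fix a unit snapshot $w$. The displacement $u_t=x_t-w$ satisfies $u_0=0$ and
$$u_{t+1}=(I-a\xi\xi^\top)u_t-qw,\tag{10}$$
with a fresh sample $\xi$ at each step.

*Step 1: the mean.* Lemma 3.3, applied with $a/\eta$ in place of $L$, gives $\rho=1-q$, $\chi=q^2(d-1)$ and $r=\rho^2+\chi=1-(2-a)q$. In particular $0<\rho<r<1$. The limit of $\varphi_t$ is $\varphi_\infty=a(1-1/d)/(2-a)$, and
$$|\varphi_t-\varphi_\infty|\le r^t|1-\varphi_\infty|+2\chi t\,r^{t-1}\le C(1+t/d)e^{-a(2-a)t/d}.$$
Since $a/(2-a)>1$, there are constants $\gamma,C_0>0$ such that $\varphi_t\ge1+2\gamma$ for $t\ge C_0d$. For $t<C_0d$ we have $\varphi_t\ge\rho^{2t}\ge2c_0$, with a constant $c_0\in(0,1)$.

*Step 2: concentration.* We have $\|(I-a\xi\xi^\top)u\|^2=\|u\|^2-a(2-a)\langle\xi,u\rangle^2$. This is at most $\|u\|^2$ and has mean $r\|u\|^2$, so
$$\mathbb E\|(I-a\xi\xi^\top)u\|^{16}\le r\|u\|^{16}.$$
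Minkowski's inequality in (10) gives $\|u_{t+1}\|_{16}\le r^{1/16}\|u_t\|_{16}+q$. Hence $\|u_t\|_{16}\le16/(2-a)$ for all $t$.

Put $\alpha_t=\langle u_t,w\rangle$ and $\omega_t=\|u_t\|^2$. Then
$$\alpha_{t+1}=\rho\alpha_t-q+Z_t,\qquad\omega_{t+1}=r\omega_t-2q\rho\,\alpha_t+q^2+Z_t',$$
where
$$Z_t=q\alpha_t-a\langle\xi,u_t\rangle\langle\xi,w\rangle,\qquad Z_t'=(2-a)\big(q\omega_t-a\langle\xi,u_t\rangle^2\big)-2qZ_t.$$
These are martingale differences, and Khintchine's inequality gives $\|Z_t\|_8,\|Z_t'\|_8\le C/d$. Unroll the first recursion and apply Burkholder's inequality to get $\|\alpha_t-\mathbb E\alpha_t\|_8\le C/\sqrt d$. Unrolling the second gives
$$\omega_t-\mathbb E\omega_t=\sum_{s<t}r^{t-1-s}\big(Z_s'-2q\rho(\alpha_s-\mathbb E\alpha_s)\big).$$
Its $L^8$ norm is also at most $C/\sqrt d$, because $q/(1-r)$ is constant. Since $\|x_t\|^2=1+2\alpha_t+\omega_t$, Markov's inequality yields, for every $t$,
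$$\Pr\big(\big|\|x_t\|^2-\varphi_t\big|>\min\{\gamma,c_0\}\big)\le Cd^{-4}.\tag{11}$$

*Step 3: a pathwise lower bound.* By (10), $x_t=J_tw$ with $J_t=I+qK_t$, where $K_1=-I$ and
$$K_{t+1}=\big(I-q\,(d\,\xi\xi^\top)\big)K_t-I.$$
The matrix $d\,\xi\xi^\top$ has integer entries. So $K_t$ is a polynomial in $q=a_1/(a_2d)$ of degree at most $t-1$, with integer matrix coefficients. It follows that $(a_2d)^tJ_t$ is an integer matrix congruent to $(a_2d)^tI$ modulo $\ell$. As $\ell\nmid a_2d$, its determinant is a nonzero integer, and $|\det J_t|\ge(a_2d)^{-td}$.

Also $\|J_t\|\le1+tq$, because $\|I-a\xi\xi^\top\|\le1$. The smallest singular value of $J_t$ is at least $|\det J_t|/\|J_t\|^{d-1}$. Therefore, on every sample path,
$$\ln\|x_t\|^2\ge-Ctd\ln d.\tag{12}$$

*Step 4: growth.* Let $Y=\min\{\ln\|x_T\|^2,\ln(1+\gamma)\}$. Outside the event in (11), $Y=\ln(1+\gamma)$ when $T\ge C_0d$, and $Y\ge\ln c_0$ otherwise. On that event we use (12). All three rules satisfy $\mathbb ET\le m\le d^2$ and $\Pr(T<C_0d)\le C_0d/m$. Hence
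$$\mathbb EY\ge\ln(1+\gamma)-C\frac dm-Cd^{-4}\cdot d^3\ln d\ge\tfrac12\ln(1+\gamma)$$
for large $m$, uniformly in $w$. By (12), $\mathbb EY^2$ is bounded uniformly in $w$. Applying the martingale strong law to the successive epochs gives
$$\liminf_s\frac1s\ln\|w_s\|^2\ge\tfrac12\ln(1+\gamma)\quad\text{almost surely.}\qquad∎$$

### A.5 Proof of Lemma 3.5

By (2) and Jensen's inequality, $f$ is $\mathcal L$-smooth. Thus $R_y(x)\ge\delta\|x-y\|^2/(2\eta)\ge0$.

As a function of $u$, $Q_y(u):=F(u)+R_y(u)$ equals $h(u)+\frac1{2\eta}\|u-y+\eta\nabla f(y)\|^2$ up to a constant. Put $e=x-y-\eta(v-\nabla f(y))$. Then $x'$ minimizes the $(1/\eta)$-strongly convex function $Q_y(u)-\langle e,u\rangle/\eta$. So for every $u$,
$$Q_y(x')\le Q_y(u)+\frac{\langle e,x'-u\rangle}{\eta}-\frac{\|x'-u\|^2}{2\eta}\le Q_y(u)+\frac{\|e\|^2}{2\eta}.$$
Minimize over $u$, take expectations, and use $\mathbb Ev=\nabla f(x)$:
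$$\mathbb EQ_y(x')\le G(y)+U_y(x)+\tfrac\eta2V(x),\qquad U_y(x):=\frac{\|x-y-\eta(\nabla f(x)-\nabla f(y))\|^2}{2\eta}.\tag{13}$$
Since $\langle\nabla f(x)-\nabla f(y),x-y\rangle=D(x,y)+D(y,x)$, expanding the square gives
$$U_y(x)=R_y(x)-D(y,x)+\tfrac\eta2\|\nabla f(x)-\nabla f(y)\|^2.\tag{14}$$
Smoothness gives $U_y(x)\le R_y(x)$, and $G(y)\le Q_y(y)=F(y)$. This proves (6).

For $y=w$, the bias–variance decomposition and (2) give
$$\|\nabla f(x)-\nabla f(w)\|^2+V(x)=\mathbb E\|\nabla\hat f(x)-\nabla\hat f(w)\|^2\le2\mathcal LD(w,x).$$
This proves the bound on $V$. Together with (14) it gives
$$U_w(x)+\tfrac\eta2V(x)\le R_w(x)-\delta D(w,x),\tag{15}$$
and (5) follows from (13). ∎

### A.6 Proof of Theorem 3.6

**Part 1.** Multiply (5) by $1-\delta$ and (6) by $\delta$, and add. Since $\frac\eta2V\le(1-\delta)D(w,x)$, the terms in $D(w,x)$ cancel. With $\mathcal R_t=\mathbb E[(1-\delta)R_w(x_t)+\delta R_y(x_t)]\ge0$ we obtain
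$$\mathbb EF(x_{t+1})\le(1-\delta)G(w)+\delta F(y)+\mathcal R_t-\mathcal R_{t+1}.$$
Multiply by $\pi_{t+1}$ and sum over $t\ge0$. Because $\pi$ is nonincreasing, the differences contribute at most $\pi_1\mathcal R_0\le\delta\|w-y\|^2/(2\eta m)$. Minimizing over $y$ gives the first inequality in (7). The second follows from $G\le M_\eta$ and (9).

**Part 2.** Let $\beta=\frac12+\frac1{4m}$, so that (8) reads $\eta(\beta\lambda+\mathcal N)\le1$. Write $g_t=\nabla f(x_t)$, and put
$$z=w-\beta\eta g_0,\qquad\Phi=f-\tfrac{(1-\beta)\eta}2\|\nabla f\|^2.$$
Smoothness gives $\|\nabla f\|^2\le2\lambda f$, and $\eta\lambda\le1/\beta$. Hence $(2-1/\beta)f\le\Phi\le f$, where $2-1/\beta>0$.

We expand $\|x_{t+1}-z\|^2$ using two identities:
$$\langle g_t,x_t-w\rangle=f(x_t)-f(w)+D(w,x_t),\qquad2\langle g_t,g_0\rangle=\|g_t\|^2+\|g_0\|^2-\|g_t-g_0\|^2.$$
Conditionally on $x_t$, this gives
$$\begin{aligned}\frac{\mathbb E\|x_{t+1}-z\|^2-\|x_t-z\|^2}{2\eta}={}&\Phi(w)-\Phi(x_t)-\frac{(2\beta-1)\eta}2\|g_0\|^2\\&-\Big[D(w,x_t)-\frac{\beta\eta}2\|g_t-g_0\|^2-\frac\eta2V(x_t)\Big].\end{aligned}$$
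By Lemma 3.2, the bracket is at least $(1-\eta(\beta\lambda+\mathcal N))D(w,x_t)\ge0$.

Multiply by $\pi_t$ and sum over $t\ge1$. The first step is deterministic, with $\|x_1-z\|=(1-\beta)\eta\|g_0\|$. Therefore
$$\mathbb E\Phi(w^+)\le\Phi(w)-\frac\eta2\Big(2\beta-1-\frac{(1-\beta)^2}m\Big)\|g_0\|^2\le\Phi(w)-\frac{\eta}{8m}\|g_0\|^2.$$
Strong convexity gives $\|g_0\|^2\ge2\mu\Phi(w)$, so $\mathbb E\Phi(w_s)$ contracts by the factor $1-\eta\mu/(4m)$ per epoch. ∎

### A.7 Proof of Theorem 3.8

Fix $w$, and write $F_t=\mathbb EF(x_t)$ and $V_t=\mathbb EV(x_t)$. Note that $V_0=0$. Define
$$\nu_k=\frac\eta2\sum_{t=1}^{k-1}\frac{V_t}{k-t}.$$

*Step 1: from averages to the last iterate.* Fix $k\ge1$ and let $A_s=\frac1{k-s}\sum_{t=s+1}^kF_t$. For $1\le s<k$, sum (6) from time $s$ with $y=x_s$. Since $R_y\ge0$ and $R_y(y)=0$,
$$A_s-A_{s-1}=\frac{A_s-F_s}{k-s+1}\le\frac{\eta}{2(k-s)(k-s+1)}\sum_{t=s}^{k-1}V_t.$$
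Sum over $s$ and use $A_{k-1}=F_k$ to get
$$F_k\le A_0+\frac\eta2\sum_{t=1}^{k-1}V_t\Big(\frac1{k-t}-\frac1k\Big).$$
Now bound $A_0$ by summing (6) from time $0$ with a fixed $y$. The result is
$$F_k+\frac{\mathbb ER_y(x_k)}k\le F(y)+\frac{R_y(w)}k+\nu_k.\tag{16}$$

*Step 2: the noise is controlled by the proximal gap.* Let $\tau=\eta m$, let $z$ attain $M_\tau(w)$, and put $g=(w-z)/\tau\in\partial F(z)$. Define
$$\Gamma(x)=F(x)-F(z)-\langle g,x-z\rangle.$$
Since $g-\nabla f(z)\in\partial h(z)$, we have $\Gamma(x)\ge D(x,z)$. The proximal gap is
$$P:=F(w)-M_\tau(w)=\Gamma(w)+\tfrac\tau2\|g\|^2.$$
Insert $\nabla\hat f(z)$ between the two sampled gradients and apply (2) twice:
$$V(x)\le\mathbb E\|\nabla\hat f(x)-\nabla\hat f(w)\|^2\le4\mathcal L\big(\Gamma(x)+\Gamma(w)\big).$$

Let $1\le k\le m$. As $\delta\ge\frac12$, we have $R_w(x)/k\ge\|x-w\|^2/(4\tau)$. Using (16) with $y=w$, and then Young's inequality,
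$$\begin{aligned}\mathbb E\Gamma(x_k)&=\Gamma(w)+F_k-F(w)-\mathbb E\langle g,x_k-w\rangle\\&\le\Gamma(w)+\nu_k+\mathbb E\Big[-\frac{\|x_k-w\|^2}{4\tau}-\langle g,x_k-w\rangle\Big]\le\Gamma(w)+\nu_k+\tau\|g\|^2.\end{aligned}$$
Hence $V_k\le4\mathcal L(2P+\nu_k)$.

*Step 3: induction.* We claim that $\nu_k\le P/2$ for all $k\le m$. It holds for $k=1$, where $\nu_1=0$. If it holds for all $t<k$, then $V_t\le10\mathcal LP$ for those $t$, and
$$\nu_k\le5\eta\mathcal L(1+\ln m)P\le P/2.$$
Finally, (16) with $y=z$ and $k=m$ gives $F_m\le M_\tau(w)+P/2$. This is the first inequality of the theorem, and (9) gives the second. ∎

### A.8 Proof of Theorem 3.9

**Convergence.** Let $\Lambda_y(x)=F(x)+R_y(x)-G(y)\ge0$. Consider one step from $(x,w)$ to $(x',w')$, and abbreviate $\mathcal D=D(w,x)$ and $U=U_w(x)$. Apply (13) with $y=w$ and with $y=x$, noting that $U_x(x)=0$. With (15), this gives
$$\mathbb E\Lambda_{w'}(x')\le(1-p)U+\tfrac\eta2V(x)\le\Lambda_w(x)+G(w)-F(x)-\delta\mathcal D-pU.\tag{17}$$
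Also $\mathbb EF(w')=(1-p)F(w)+pF(x)$. So the nonnegative quantity $\Lambda_w(x)+F(w)/p$ decreases in expectation by at least
$$F(w)-G(w)\ge\frac{\eta\mu}{1+\eta\mu}F(w).$$
Thus $\sum_k\mathbb EF(w_k)<\infty$. Since $\mathbb EF(w_{k+1})\ge p\,\mathbb EF(x_k)$, the first claim follows.

**Rate.** Let $\theta=\delta/2>0$ and
$$\Psi=(1-\theta)\Lambda_w(x)+\theta\Lambda_{x^*}(x)+\frac{1-\theta/2}{p}F(w).$$
Since $G(x^*)=0$, inequality (6) gives $\mathbb E\Lambda_{x^*}(x')\le\Lambda_{x^*}(x)-F(x)+(1-\delta)\mathcal D$. Combining this with (17) and $G(w)\le F(w)$,
$$\mathbb E\Psi'\le\Psi-\Big[(1-\theta)pU+\theta\mathcal D+\tfrac\theta2F(x)+\tfrac\theta2F(w)\Big].$$
By (14) and $G\ge0$, we have $\Lambda_w(x)\le F(x)+U+\mathcal D$. Strong convexity gives $\Lambda_{x^*}(x)\le(1+\frac1{\eta\mu})F(x)$. Hence
$$\Psi\le(1-\theta)U+\mathcal D+\Big(1+\frac\theta{\eta\mu}\Big)F(x)+\frac{F(w)}p.$$
Term by term, this is at most $K$ times the bracket above. So $\mathbb E\Psi'\le(1-1/K)\Psi$, and $F(x)\le\Psi/\theta$ gives the rate.

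**Sharpness.** Take $H_i=Le_ie_i^\top$ with $d=n$, and choose $n$ so large that $\eta L/n<1$ and $\eta L(2-1/n)>2$. In the notation of Lemma 3.3, $0<\rho<1$ and $\rho^2+2\chi>1$. Start from a unit vector, and let $X_k=\mathbb E\|x_k\|^2$, $Y_k=\mathbb E\langle x_k,w_k\rangle$ and $W_k=\mathbb E\|w_k\|^2$. The computation in A.3 gives
$$\begin{aligned}X_{k+1}&=\rho^2X_k+\chi(X_k-2Y_k+W_k),\\Y_{k+1}&=\rho\big((1-p)Y_k+pX_k\big),\\W_{k+1}&=(1-p)W_k+pX_k.\end{aligned}$$
Suppose $\bar X=\sum_kX_k<\infty$. Summing the last two recursions gives
$$\sum_kW_k=\bar X+\frac1p,\qquad\sum_kY_k=\frac{1+p\rho\bar X}{1-(1-p)\rho}.$$
Summing the first then yields
$$\Big(1-\rho^2-2\chi+\frac{2\chi p\rho}{1-(1-p)\rho}\Big)\bar X=1+\frac\chi p-\frac{2\chi}{1-(1-p)\rho}.$$
For small $p$ the left side is negative and the right side is positive, a contradiction. Since $F(x)=\frac L{2n}\|x\|^2$, we conclude that $\sum_k\mathbb EF(x_k)=\infty$. ∎
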